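# Short Proofs for Optimally Smooth 2D Andrews Plots

Claude

*Autonomous unpublished manuscript*

**Table of Contents**

1. Introduction
2. Aesthetic Optimization
3. Main Results
4. Conclusion and Future Directions

## 1. Introduction

### Lossless Visualizations: Andrews Plots

1. An Andrews plot [1] represents each data point by a trigonometric polynomial and preserves Euclidean distances.
2. Strawn [10, 11] uses plane curves instead. His main theorem identifies the isometries whose curves are smoothest on average over a dataset.
3. His second theorem picks one of these isometries whose time slices are nearly scaled projections.

### Earlier Proofs: The Minimizers

1. Strawn's argument truncates the derivative operator in Fourier coordinates and applies the Courant–Fischer theorem.
2. The shortest earlier argument we know is that of Rimerman and Strawn [9, Theorem 1], for a more general quadratic program. It sums by parts, applies Fan's minimum principle [3] to each partial sum, and treats equality by induction.
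3. That argument identifies all minimizers only when the singular values are distinct and non-zero.

### Earlier Proofs: The Tour Property

1. The second theorem rests on a bound for a quadratic Gauss sum, which Strawn takes from an asymptotic expansion of Paris [8].
2. The classical elementary route uses the Kusmin–Landau inequality [5]. One isolates the nearly stationary terms and sums by parts over the remaining ranges.
3. Bounds of the required order are old. See [7] for the history, including a smaller constant due to Littlewood.

### Summary of Contributions

1. We derive the main theorem from **one identity with non-negative terms**. It gives the minimum and all minimizers together, for every data matrix. Its only analytic inputs are Parseval's identity and Bessel's inequality. There is no eigenvalue principle, truncation, or induction.
2. We derive the tour property from **one average of shifted sums**, with no splitting into ranges and no cited estimate. The error is at most $4/\sqrt d$, compared with $4/\sqrt d+2/d+2/d^2$ in [11].

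The explicit formula for the minimizers in [11] lists all of them when the singular values are distinct and positive. It can miss some otherwise, as two examples below show. Theorem 1 covers those cases too.

## 2. Aesthetic Optimization

### Conditions on Maps to Curves

Write $[d]=\{1,\dots,d\}$, and let $\mathcal H$ be the space of real absolutely continuous functions on $[0,1]$ with derivative in $L^2$. A matrix of functions $\Phi\in\mathcal H^{2\times d}$ sends $x\in\mathbb R^d$ to the curve $\Phi[x](t)=\Phi(t)x$. We identify $\mathbb R^2$ with $\mathbb C$. The program in [11] has the following ingredients.

1. **Isotropic isometry:** the $2d$ entries of $\Phi$ are orthonormal in $L^2([0,1])$.
2. **Periodic derivative:** each entry $\phi$ satisfies $\phi(0)=\phi(1)$ and $\int_0^1\phi=0$.
3. **Projective tour:** $\Phi(t)\Phi(t)^T=d\,I_2$ for every $t$.
4. **Smoothness:** for a data matrix $X\in\mathbb R^{d\times N}$ with columns $x_1,\dots,x_N$, the objective is the mean quadratic variation
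$$\mathrm{MQV}(\Phi;X)=\frac1N\sum_{m=1}^N\big\|\Phi[x_m]'\big\|_{L^2}^2 .$$

## 3. Main Results

### Partial MMQV Program

Call $\Phi$ *feasible* if it satisfies Conditions 1 and 2. The *partial MMQV program* minimizes $\mathrm{MQV}(\Phi;X)$ over feasible $\Phi$.

Fix a singular value decomposition of $X$. Then
$$XX^T=\sum_{k=1}^d\sigma_k^2\,u_ku_k^T,\qquad \sigma_1\ge\dots\ge\sigma_d\ge0,$$
where $U=(u_1\ \cdots\ u_d)$ is orthogonal. **We set $\sigma_n=0$ for $n>d$.** For $n\geq1$, put
$$c_n(t)=\sqrt2\cos(2\pi nt),\qquad s_n(t)=\sqrt2\sin(2\pi nt),\qquad E_n=\operatorname{span}\{c_n,s_n\},$$
and let $P_n$ be the orthogonal projection of $L^2$ onto $E_n$.

### Characterization of the Minimizers

**Theorem 1.** *For every $X\in\mathbb R^{d\times N}$, the minimum of the partial MMQV program is*
$$\frac{8\pi^2}{N}\sum_{k=1}^d k^2\sigma_k^2 .$$
*A feasible $\Phi$ attains it if and only if, for each $k\in[d]$, both components of $\Phi[u_k]$ lie in the closed span of the planes $E_n$ with $\sigma_n=\sigma_k$.*

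*In particular, the maps*
$$\Phi[x](t)=\sqrt2\sum_{k=1}^d(u_k^Tx)\,\omega_k\,e^{2\pi i w_kkt},\qquad |\omega_k|=1,\quad w_k\in\{-1,1\},\tag{1}$$
*are always minimizers. If $\sigma_1>\dots>\sigma_d>0$, there are no others.*

The factor $\sqrt2$ is required by Condition 1; the formula in [11] omits it.

Suppose $I$ is the set of all indices sharing one positive singular value. By a dimension count, the criterion on $I$ says that the components of the curves $\Phi[u_k]$, $k\in I$, form an orthonormal basis of $\bigoplus_{n\in I}E_n$. This is the form of the main theorem in [10, Theorem 4].

### Example: Repeated and Zero Singular Values

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$.

1. For $X=I_2$, the map with $\Phi[e_1]=(c_1,c_2)^T$ and $\Phi[e_2]=(s_1,s_2)^T$ is a minimizer. Each non-zero curve in its range involves two frequencies, so it is not of the form (1) for any choice of $U$.
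2. For $X=\operatorname{diag}(1,0)$, the map with $\Phi[e_1]=(c_1,s_1)^T$ and $\Phi[e_2]=(c_3,s_3)^T$ is a minimizer that is not of the form (1). Thus the "only if" direction of [10, Theorem 4] also needs $\sigma_d>0$.

### Proof of Theorem 1

Write $\Phi[u_k]=(f_k,g_k)^T$. Since $U$ is orthogonal, $\Phi$ is feasible exactly when the $2d$ functions $f_k,g_k$ are orthonormal and satisfy Condition 2. For feasible $\Phi$, set
$$p_{kn}=\tfrac12\big(\|P_nf_k\|^2+\|P_ng_k\|^2\big),\qquad q_n=\sum_{k=1}^dp_{kn}.$$
Parseval's identity gives $\sum_{n\ge1}p_{kn}=1$. Bessel's inequality, applied to $c_n$ and $s_n$, gives $q_n\le1$. The endpoint condition lets us differentiate Fourier series termwise in $L^2$, so
$$\mathrm{MQV}(\Phi;X)=\frac1N\sum_k\sigma_k^2\big(\|f_k'\|^2+\|g_k'\|^2\big)=\frac{8\pi^2}N\sum_{k,n}\sigma_k^2n^2p_{kn}.$$

Let $\lambda$ be the piecewise linear function on $[1,\infty)$ with $\lambda(n)=\sigma_n^2$. It is non-increasing and vanishes from $d+1$ onward. Define
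$$b_n=\int_n^\infty2s\,\lambda(s)\,ds,\qquad D_{kn}=\int_k^n2s\,\big(\lambda(k)-\lambda(s)\big)\,ds=\sigma_k^2(n^2-k^2)+b_n-b_k .$$
Then $b_n\ge0$, and $b_n=0$ when $\sigma_n=0$. Monotonicity of $\lambda$ gives $D_{kn}\ge0$ for either order of $k$ and $n$, with equality exactly when $\sigma_n=\sigma_k$. Multiplying the formula for $D_{kn}$ by $p_{kn}$ and summing yields
$$\boxed{\ \frac{N}{8\pi^2}\,\mathrm{MQV}(\Phi;X)-\sum_{k=1}^dk^2\sigma_k^2=\sum_{k,n}p_{kn}D_{kn}+\sum_{n=1}^d(1-q_n)\,b_n .\ }\tag{2}$$

Every term on the right is non-negative, which gives the lower bound. The first sum vanishes exactly when $p_{kn}=0$ whenever $\sigma_n\neq\sigma_k$. This is the criterion in the theorem.

That criterion also makes the second sum vanish. Indeed, if $I$ is the set of all indices sharing one positive singular value, it gives
$$\sum_{n\in I}q_n=\sum_{k\in I}\sum_{n\ge1}p_{kn}=|I|.$$
Hence $q_n=1$ on $I$. The indices with $\sigma_n=0$ contribute nothing, since $b_n=0$ there.

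Finally, the orthonormal bases $(f_k,g_k)$ of $E_k$ are the rotations and reflections of $(c_k,s_k)$. They are exactly the pairs with $f_k+ig_k=\sqrt2\,\omega_ke^{\pm2\pi ikt}$ and $|\omega_k|=1$. So the maps (1) are feasible and meet the criterion, and the bound is attained. If $\sigma_1>\dots>\sigma_d>0$, the criterion reads $f_k,g_k\in E_k$, which forces (1). ∎

### Approximate Projective Tour Property

**Theorem 2.** *Let $d\ge1$, and let $\Phi$ be the minimizer (1) with $\omega_k=e^{2\pi ik^2/(4d)}$ and $w_k=1$. For every $t\in[0,1]$,*
$$\Big\|\frac1d\,\Phi(t)\Phi(t)^T-I_2\Big\|_{\mathrm{op}}\le\frac4{\sqrt d}.$$
*Consequently, the squared singular values of $\Phi(t)/\sqrt d$ lie in $[1-4/\sqrt d,\ 1+4/\sqrt d]$.*

Because of the factor $\sqrt2$ in (1), our $\Phi(t)/\sqrt d$ is the matrix written $\sqrt{2/d}\,\Phi[\cdot](t)$ in [11].

### Example: The Effect of the Phases

Take $d=1600$. If every $\omega_k$ equals $1$, then $\Phi(0)$ has rank one. With the phases of Theorem 2, both squared singular values of $\Phi(t)/40$ stay in $[0.9,1.1]$ at all times.

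### Proof of Theorem 2

**Reduction.** This step follows [11]. Fix $t$. The columns of $\Phi(t)U$ are $\sqrt2\,z_k$, where $z_k=\omega_ke^{2\pi ikt}$. Put $S=\sum_{k=1}^dz_k^2$. For $v=(\cos\alpha,\sin\alpha)^T$,
$$\frac1d\,v^T\Phi(t)\Phi(t)^Tv=\frac2d\sum_{k=1}^d\big(\operatorname{Re}(e^{-i\alpha}z_k)\big)^2=1+\frac1d\operatorname{Re}\big(e^{-2i\alpha}S\big).$$
The norm in the theorem therefore equals $|S|/d$, and we must show that $|S|\le4\sqrt d$.

**Averaging.** For integers $k$ and $h$, set
$$a_k=e^{\pi ik^2/d+4\pi ikt},\qquad \zeta_k=e^{2\pi ik/d+4\pi it},\qquad S_h=\sum_{k=1}^da_{k+h}.$$
Then $S_0=S$, and $|S_h-S|\le2|h|$ because a unit shift removes one term and adds one. Expanding $(k+h)^2$ gives
$$e^{-\pi ih^2/d}S_h=\sum_{k=1}^da_k\zeta_k^h .$$
Let $L=\lceil\sqrt{d/2}\,\rceil$, so that $L\le d$. Substitute $h=j-l$ and sum over $j,l\in[L]$:
$$\Bigg|\sum_{j,l}e^{-\pi i(j-l)^2/d}S_{j-l}\Bigg|=\Bigg|\sum_{k=1}^da_k\Big|\sum_{j=1}^L\zeta_k^j\Big|^2\Bigg|\le\sum_{k=1}^d\Big|\sum_{j=1}^L\zeta_k^j\Big|^2=dL.\tag{3}$$
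The last equality holds because $\sum_{k=1}^d\zeta_k^h=0$ for $0<|h|<d$.

Since $(j-l)^2<d/2$, the $L^2$ weights $e^{-\pi i(j-l)^2/d}$ all lie within angle $\pi/4$ of $e^{-\pi i/4}$. Their sum thus has modulus at least $L^2/\sqrt2$. Replacing each $S_{j-l}$ in (3) by $S$ costs at most $2(L-1)$ per term, so
$$\frac{L^2}{\sqrt2}\,|S|\le dL+2(L-1)L^2 .$$
As $L-1<\sqrt{d/2}\le L$, we conclude that
$$|S|\le\sqrt2\,\Big(\frac dL+2(L-1)\Big)\le\sqrt2\,\big(\sqrt{2d}+\sqrt{2d}\big)=4\sqrt d.\qquad∎$$

### Discussion

1. **Sources for Theorem 1.** Passing to a matrix of squared coefficients is the device of Hoffman and Wielandt [6]. The numbers $b_n$ are dual variables for an assignment problem, and Anstreicher and Wolkowicz [2] used such duality for trace minimization over orthogonal matrices. The inequality $D_{kn}\ge0$ is a form of Young's inequality, familiar from one-dimensional optimal transport. Our contribution is to combine these in the explicit identity (2), from which every equality case can be read.
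2. **Sources for Theorem 2.** Averaging over shifts goes back to Weyl and van der Corput. Fouvry et al. [4] use about $\sqrt d$ shifts to bound general incomplete sums, with a logarithmic loss. The weights in (3) cancel the quadratic phase of the shift. This leaves a non-negative Fejér kernel whose total mass is known exactly. We have not seen this weighting used for this bound before.
3. **The constant.** Using $\sum_{j,l}|j-l|=(L^3-L)/3\le L^2(L-1)/2$ halves the replacement cost. The same proof then gives $3/\sqrt d$.
4. **The rate.** For any map (1), the reduction above applies with $S(t)=\sum_k\omega_k^2e^{4\pi iw_kkt}$. Since $\int_0^1|S(t)|^2\,dt=d$, the error is at least $1/\sqrt d$ at some time. So for distinct positive singular values, no minimizer improves on the order in Theorem 2.

## 4. Conclusion and Future Directions

### The Full MMQV Program

Identity (2) and inequality (3) give both main results of [11]. We have not solved the full program, which also imposes Condition 3. When the singular values are distinct and positive, the last remark shows that no minimizer of the partial program satisfies that condition. Identity (2) gives the excess variation of every feasible map exactly, so it may help determine how much smoothness an exact tour must give up.

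## References

[1] D. F. Andrews. Plots of high-dimensional data. *Biometrics*, 28:125–136, 1972.

[2] K. Anstreicher and H. Wolkowicz. On Lagrangian relaxation of quadratic matrix constraints. *SIAM Journal on Matrix Analysis and Applications*, 22(1):41–55, 2000.

[3] K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proceedings of the National Academy of Sciences*, 35:652–655, 1949.

[4] É. Fouvry, E. Kowalski, Ph. Michel, C. S. Raju, J. Rivat, and K. Soundararajan. On short sums of trace functions. arXiv:1508.00512, 2015.

[5] S. W. Graham and G. Kolesnik. *Van der Corput's Method of Exponential Sums*. Cambridge University Press, 1991.

[6] A. J. Hoffman and H. W. Wielandt. The variation of the spectrum of a normal matrix. *Duke Mathematical Journal*, 20:37–39, 1953.

[7] H. Liu and Z. Liu. An explicit upper bound of generalized quadratic Gauss sums and its applications for asymptotically optimal aperiodic polyphase sequence design. arXiv:2601.16599, 2026.

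[8] R. B. Paris. An asymptotic expansion for the generalised quadratic Gauss sum revisited. *Journal of Classical Analysis*, 5(1):15–24, 2014.

[9] M. Rimerman and N. Strawn. Numerical approximation of Andrews plots with optimal spatial-spectral smoothing. arXiv:2304.13239, 2023.

[10] N. Strawn. Filament plots for data visualization. arXiv:2107.10869, 2021.

[11] N. Strawn. 3D filament plots from optimally smooth 2D Andrew's plots. Slides, July 27, 2021.
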